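# Many worlds, few directions: sharper rates for multi-marginal optimal transport in causal partial identification

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ treatment levels and $d$-dimensional outcomes, the sharp lower bound on the second moment of the average potential outcome is the value of a multi-marginal optimal transport (MOT) problem. For $d>4$, Gao, Ge and Qian (2024) bound the error of its plug-in estimator from $n$ samples by order $n^{-1/2}+\min\{K^{-1},K^{-1/2}(n/K)^{-2/d}\}$. Under the same assumptions, we improve this to
$$n^{-1/2}+\min\{K^{-2},\,K^{-1}(n/K)^{-2/d}\}.$$
Thus the parametric rate holds in every fixed dimension once $K\ge n^{1/4}$, where the earlier bound needs $K\gtrsim n^{1/2}$. No exponent below $1/4$ works in all dimensions. For $d\ge\log n$ and every $K\ge2$, we prove that the minimax rate is $n^{-1/2}+\min(d,K)/K^2$ up to absolute constants, and that the plug-in estimator attains it. We also find the exact leading constant in a high-dimensional regime. For fixed $d>4$ and intermediate $K$, a gap between the upper and lower bounds remains.

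## 1 Introduction

In an experiment with $K$ treatment levels, a unit has potential outcomes $Y_1,\dots,Y_K\in\mathbb R^d$ and reveals one of them. The data identify the law $\mu_k$ of each $Y_k$, but not the joint law. The smallest second moment of the average outcome that is compatible with the data is
$$\mathrm{MW}_2^2(\mu)=\min_{\gamma\in\Gamma(\mu_1,\dots,\mu_K)}\int\Big\|\frac1K\sum_{k=1}^K y_k\Big\|^2\,\gamma(dy),$$
where $\Gamma$ denotes the set of couplings.

Suppose the outcomes lie in the unit ball and each level receives $m=n/K$ independent observations, with empirical laws $\hat\mu=(\hat\mu_1,\dots,\hat\mu_K)$. Gao, Ge and Qian (2024, Theorem 3.1), henceforth GGQ, show that
$$\mathbb E\big|\mathrm{MW}_2^2(\hat\mu)-\mathrm{MW}_2^2(\mu)\big|\lesssim_d n^{-1/2}+\min\Big\{\frac1K,\ \frac{r_d(m)}{\sqrt K}\Big\},\tag{1}$$
where
$$r_d(m)=\begin{cases}m^{-1/2},&d<4,\\ m^{-1/2}\log(1+m),&d=4,\\ m^{-2/d},&d>4.\end{cases}$$
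They prove that (1) is minimax optimal for $d\le4$, up to the logarithm, and leave higher dimensions open.

### 1.1 Motivating example

A factorial experiment with $J$ binary factors has $K=2^J$ levels. Up to normalization, each individual factorial effect has the form $K^{-1}\sum_k\pm Y_k$. After the signs are absorbed into the margins, $\mathrm{MW}_2^2(\mu)$ is the sharp lower bound on its second moment.

Take $K\asymp n^{1/4}$ and any fixed $d\ge12$. The bound (1) is then of order $n^{-1/4}$. We show that the error is of order at most $n^{-1/2}$, which is optimal.

### 1.2 Our approach

The value $\mathrm{MW}_2^2$ is a squared mean plus $K^{-2}$ times the least possible variance of $S=\sum_kY_k$. GGQ bound this variance by $K$, using the independent coupling. By exchanging single coordinates, they also show that $\|S-\mathbb ES\|\lesssim\sqrt K$ under an optimal coupling of finitely supported margins.

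Both estimates ignore that many vectors in a low-dimensional space can be made to cancel. Using vector balancing and exchanges of whole blocks of coordinates, we replace $K$ by $\min(d,K)$ in both, for arbitrary margins in the ball. We then replace the margins by their empirical versions one at a time, so that only two-margin duality is needed.

### 1.3 Contributions

1. **Upper bound.** Theorem 3.1 improves the two terms in the minimum in (1) by factors $K/\min(d,K)$ and $\sqrt K$. The first of the resulting bounds has explicit constants and holds in every dimension.

2. **Minimax optimality.** Theorem 3.2 gives a lower bound for all $n,K,d$. It matches the upper bound up to absolute constants when $d\ge\log n$, and up to $n^{o(1)}$ when $d\to\infty$ at any speed. Theorem 3.3 gives exact constants.

3. **Approximate joint mixability.** GGQ ask whether their pointwise bound extends beyond finitely supported margins. Proposition 2.1 shows that it does. It also sharpens the bound on the centered average from order $K^{-1/2}$ to the optimal order $\sqrt{\min(d,K)}/K$.

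### 1.4 Related works

**Partial identification.** Later work on transport-based causal bounds includes Lin, Gao, Blanchet and Glynn (2026), who exploit smooth densities, and Wang, Zhang and Gao (2026), who treat high-dimensional outcomes and confounders. We assume only bounded support, and study the dependence on the number of treatment levels.

**MOT and minimax estimation.** For two margins, the rate $r_d$ is due to Chizat et al. (2020), whose reduction to convex Lipschitz functions we use. See also Manole and Niles-Weed (2024) and Kato and Wang (2026). Li and Chen (2025) treat entropic MOT. To our knowledge, (1) is the best previous bound for the present problem with growing $K$.

Random discrete alternatives are a standard tool for lower bounds, used for Wasserstein distances by Niles-Weed and Rigollet (2022). Our constructions combine many margins to gain a factor $\min(d,K)$ over an embedded two-margin problem.

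**Vector balancing.** Reducing to $d$ non-degenerate summands goes back to the Shapley–Folkman lemma (Starr, 1969) and to Bárány and Grinberg (1981). The proof of Proposition 2.1(i) is the argument of Ambrus and Bozzai (2023) for colorful vector balancing, averaged over the vertices of their polytope so that the margins are preserved. Related balancing results appear in Oertel, Paat and Weismantel (2024) and, with prescribed margins, in Ercan (2026). Block exchanges are familiar for scalar risks as $\Sigma$-countermonotonicity (Puccetti and Wang, 2015).

**Organization.** Section 2 describes the structure of the MOT problem. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Complete proofs are in the appendices.

## 2 MOT formulation and the centered problem

Throughout, $K\ge2$, $m=n/K$ is a positive integer, $B$ is the closed unit ball of $\mathbb R^d$, and
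$$s=\min(d,K).$$
For a random vector $X$, write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. For laws $\nu=(\nu_1,\dots,\nu_K)$ on $B$, define
$$\theta(\nu)=\frac1K\sum_k\int y\,\nu_k(dy),\qquad V(\nu)=\min_{\gamma\in\Gamma(\nu)}\operatorname{Var}_\gamma\Big(\sum_kY_k\Big).$$
The minimum is attained by compactness. The mean of the sum does not depend on the coupling, so
$$\mathrm{MW}_2^2(\nu)=\|\theta(\nu)\|^2+K^{-2}V(\nu),\tag{2}$$
and the two problems have the same optimal couplings. This is the decomposition used by GGQ. Write $S(y)=\sum_ky_k$.

**Proposition 2.1.** *Let $\nu_1,\dots,\nu_K$ be arbitrary laws on $B$.*

*(i) $0\le V(\nu)\le s$.*

*(ii) If $\gamma$ is any optimal coupling and $y,y'\in\operatorname{supp}\gamma$, then $\|S(y)-S(y')\|\le2\sqrt s$. In particular, $\|S-\mathbb ES\|\le2\sqrt s$ almost surely under $\gamma$.*

The variance and diameter bounds are both attained. Take $\nu_k$ uniform on $\{\pm e_k\}$ for $k\le s$ and $\nu_k=\delta_0$ otherwise. Every coupling has variance $s$, and the independent one has diameter $2\sqrt s$.

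## 3 Theoretical characterization of the estimation error

Write $\theta=\theta(\mu)$ and $\hat\theta=\theta(\hat\mu)$. The plug-in and minimax risks are
$$\mathcal R^{\rm plug}=\sup_\mu\mathbb E\big|\mathrm{MW}_2^2(\hat\mu)-\mathrm{MW}_2^2(\mu)\big|,\qquad \mathcal R^\star=\inf_F\sup_\mu\mathbb E\big|F-\mathrm{MW}_2^2(\mu)\big|.$$
Here $\mu$ ranges over all $K$-tuples of laws on $B$, and $F$ over all estimators.

### 3.1 Upper bound

**Theorem 3.1.** *There is a constant $C_d$, depending only on $d$, such that for all $n$ and $K$,*
$$\mathcal R^{\rm plug}\le\frac1{\sqrt n}+\frac1n+\min\Big\{\frac{s}{K^2},\ \frac{C_d\,r_d(m)}{K}\Big\}.\tag{3}$$
*More precisely, for every $\mu$,*
$$\mathbb E\Big|\mathrm{MW}_2^2(\hat\mu)-\mathrm{MW}_2^2(\mu)-2\langle\theta,\hat\theta-\theta\rangle\Big|\le\frac1n+\min\Big\{\frac{s}{K^2},\ \frac{C_d\,r_d(m)}{K}\Big\}.\tag{4}$$

*Proof sketch.* By Proposition 2.1(i), both $V(\mu)$ and $V(\hat\mu)$ lie in $[0,s]$. For the other term, change one margin while keeping the joint law of the rest. By Proposition 2.1(ii), the centered sum of the rest has norm $O(\sqrt s)$. Each change is therefore a two-margin problem on a ball whose radius does not grow with $K$. Appendix C.1 gives the details. ∎

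For fixed $d$, the table lists the number of margins from which each bound yields the rate $n^{-1/2}$.

| Dimension | Bound (1) | Theorem 3.1 |
|---|---|---|
| $d=4$ | $K\gtrsim n^{1/2}$ | $K\gtrsim\log^2n$ |
| $d=5$ | $K\gtrsim n^{1/2}$ | $K\gtrsim n^{1/6}$ |
| $d\ge6$ | $K\gtrsim n^{1/2}$ | $K\gtrsim n^{1/4}$ |

The expansion (4) also gives a limit law, with no smoothness or uniqueness assumption.

**Corollary 3.1.** *Let $K,d,\mu$ vary with $n$. Suppose $s\sqrt n/K^2\to0$ and $v^2=K^{-1}\sum_k\operatorname{Var}\langle\theta,Y_k\rangle$ stays bounded away from zero. Then*
$$\frac{\sqrt n}{2v}\big(\mathrm{MW}_2^2(\hat\mu)-\mathrm{MW}_2^2(\mu)\big)\Rightarrow\mathcal N(0,1).$$

**General quadratic functions.** For a $K\times K$ matrix $A$, let $\mathrm{QMW}(\mu;A)=\min_\gamma\mathbb E_\gamma\sum_{k,l}a_{kl}\langle Y_k,Y_l\rangle$. The argument extends to positive semidefinite $A$. Contrasts are the rank-one case.

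**Proposition 3.1.** *If $A$ is positive semidefinite of rank $q\ge1$ and $a_{\max}=\max_ka_{kk}$, then*
$$\mathbb E\big|\mathrm{QMW}(\hat\mu;A)-\mathrm{QMW}(\mu;A)\big|\le\frac{2K\|A\|_{\rm op}}{\sqrt n}+\frac{\operatorname{tr}A}{m}+a_{\max}\min\big\{qd,\ K,\ C_d\sqrt q\,K\,r_d(m)\big\}.$$

### 3.2 Lower bound

**Theorem 3.2.** *There is an absolute constant $c>0$ such that for all $n,K,d$,*
$$\mathcal R^\star\ge c\Big(\frac1{\sqrt n}+\frac{s}{K^2}\,n^{-12/d}\Big).$$

*Proof sketch.* We place order $s$ margins in mutually orthogonal subspaces, so that their sum has the same norm, of order $\sqrt s$, under every coupling. A second group of margins cancels this sum most effectively when its members can all be aligned with it. Replacing some members by random finitely supported laws prevents the alignment, and the sample cannot reliably detect the replacement. See Appendix C.2. ∎

Combining Theorems 3.1 and 3.2 gives the following.

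**Corollary 3.2.** *If $d\ge\log n$ or $K^2\ge s\sqrt n$, then, up to absolute constants,*
$$\mathcal R^\star\asymp\mathcal R^{\rm plug}\asymp\frac1{\sqrt n}+\frac{\min(d,K)}{K^2}.$$
*For all $n,K,d$, these three quantities agree within a factor $O(n^{12/d})$.*

In particular, the exponent $1/4$ in the table cannot be lowered uniformly in $d$. If $K\asymp n^\kappa$ with $\kappa<1/4-6/d$, then $\sqrt n\,\mathcal R^\star\to\infty$.

When the second term dominates in high dimension, the constants can be identified.

**Theorem 3.3.** *Suppose $s\to\infty$, $d/\log n\to\infty$ and $s\sqrt n/K^2\to\infty$. Then*
$$\mathcal R^\star=\Big(\frac12+o(1)\Big)\frac{s}{K^2},\qquad\mathcal R^{\rm plug}=(1+o(1))\frac{s}{K^2}.$$
*The estimator $\|\hat\theta\|^2+s/(2K^2)$ attains the minimax constant.*

## 4 Discussion

- **Fixed dimension and intermediate $K$.** We do not determine the minimax rate for fixed $d>4$ when $K$ is below the thresholds in the table. Beyond $n^{-1/2}$, our upper bound is $K^{-2}\min\{1,Km^{-2/d}\}$. GGQ's embedding of the two-margin problem gives the lower bound $K^{-2}(m\log m)^{-2/d}$. Up to logarithms, the remaining gap is at most $\min\{K,m^{2/d}\}$. When both $K$ and $d$ are bounded, (3) has the same order as (1).

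- **Interpretation in high dimension.** The proof of Theorem 3.3 exhibits margins with $\mathrm{MW}_2^2(\mu)=0$ for which the plug-in value is $(1+o(1))s/K^2$ with high probability. A positive plug-in value of that size is therefore not, by itself, evidence of a treatment effect.

## A Technical lemmas

For laws $\alpha,\beta$ on $B$, define
$$\zeta(\alpha,\beta)=\sup\Big\{\Big|\int\phi\,d(\alpha-\beta)\Big|:\ \phi:B\to\mathbb R\text{ convex and 1-Lipschitz}\Big\}.$$

**Lemma A.1** (Chizat et al., 2020, Lemma 4). *Let $\hat\alpha$ be the empirical law of $m$ independent draws from a law $\alpha$ on $B$. Then $\mathbb E\,\zeta(\hat\alpha,\alpha)\le C'_d\,r_d(m)$, where $C'_d$ depends only on $d$.*

The next lemma is a form of Le Cam's method.

**Lemma A.2.** *Suppose $\mathrm{MW}_2^2(\mu^0)\le b$. Let $\mu^1$ be a random tuple of margins with $\mathrm{MW}_2^2(\mu^1)\ge b+g$ with probability at least $1-\delta$, where $g>0$. Let $P_0$ be the law of the data under $\mu^0$, and $P_1$ its law averaged over $\mu^1$. Then*
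$$\mathcal R^\star\ge\frac g2\big(1-\delta-\mathrm{TV}(P_0,P_1)\big).$$

*Proof.* Let $F$ be an estimator with worst-case risk $R$, and let $G$ be $(F-b)/g$ clipped to $[0,1]$. The risk at $\mu^0$ gives $R\ge g\,\mathbb E_0G$. Averaging the risk over $\mu^1$ gives $R\ge g(\mathbb E_1[1-G]-\delta)$. Add the two inequalities and use $\mathbb E_1G-\mathbb E_0G\le\mathrm{TV}(P_0,P_1)$. ∎

## B Omitted proofs from Section 2

**Proof of Proposition 2.1(i).** First suppose that each $\nu_k$ has finite support. Let $\mathcal P$ be the polytope of tuples $(p_1,\dots,p_K)$, with $p_k$ a probability vector on $\operatorname{supp}\nu_k$, that satisfy
$$\sum_k\sum_y p_k(y)\,y=K\theta(\nu).$$
It is defined by nonnegativity and $K+d$ linear equations, so each vertex has at most $K+d$ nonzero entries. Every $p_k$ has at least one nonzero entry. Hence, at a vertex, at most $s$ of the $p_k$ are not point masses.

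Since $\nu\in\mathcal P$, we can write $\nu=\sum_jw_jp^{(j)}$ as a convex combination of vertices. Then
$$\gamma=\sum_jw_j\;p^{(j)}_1\otimes\cdots\otimes p^{(j)}_K$$
is a coupling of $\nu$. Under each component, $S$ has mean $K\theta(\nu)$ and is a sum of independent vectors. At most $s$ of these are non-constant, and each has variance at most 1. The component means agree, so $\operatorname{Var}_\gamma(S)\le s$.

For general margins, approximate each one weakly by finitely supported laws on $B$. The couplings just constructed have a weakly convergent subsequence on the compact set $B^K$. Its limit is a coupling of $\nu$, and the variance of $S$ passes to the limit. ∎

**Proof of Proposition 2.1(ii).** Fix $y,y'\in\operatorname{supp}\gamma$ and $I\subseteq\{1,\dots,K\}$. Put
$$u=\sum_{k\in I}(y_k-y'_k),\qquad w=\sum_{k\notin I}(y_k-y'_k).$$
Exchanging the coordinates in $I$ between $y$ and $y'$ changes the sum of their costs by
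$$\|S(y)-u\|^2+\|S(y')+u\|^2-\|S(y)\|^2-\|S(y')\|^2=-2\langle u,w\rangle.$$

We claim that $\langle u,w\rangle\le0$. Otherwise, by continuity, the exchange strictly lowers the cost of every pair in $O\times O'$, for some neighborhoods $O$ of $y$ and $O'$ of $y'$. Let $\pi,\pi'$ be the conditional laws of $\gamma$ on these sets, and let $\varepsilon=\frac12\min\{\gamma(O),\gamma(O')\}>0$. Draw a pair from $\pi\otimes\pi'$, perform the exchange, and call the laws of the two resulting tuples $\tilde\pi,\tilde\pi'$. Then
$$\gamma-\varepsilon(\pi+\pi')+\varepsilon(\tilde\pi+\tilde\pi')$$
is a probability measure with the same margins and a smaller cost. This contradicts optimality.

It follows that $\|u+w\|\le\|u-w\|$ for every $I$. Equivalently,
$$\|S(y)-S(y')\|\le\min_{\sigma\in\{\pm1\}^K}\Big\|\sum_k\sigma_k(y_k-y'_k)\Big\|.$$
Apply part (i) to the uniform laws on $\{\pm(y_k-y'_k)/2\}\subset B$. They are centered, so some coupling of them has $\mathbb E\|S\|^2\le s$. Hence some choice of signs makes the right side at most $2\sqrt s$.

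Averaging over $y'\sim\gamma$ gives the last assertion. ∎

## C Omitted proofs from Section 3

### C.1 Upper bound

**Lemma C.1.** *For any two $K$-tuples $\nu,\nu'$ of laws on $B$,*
$$|V(\nu)-V(\nu')|\le\min\Big\{s,\ 12\sqrt s\sum_k\zeta(\nu_k,\nu'_k)\Big\}.$$

*Proof.* The first bound follows from Proposition 2.1(i). For the second, the triangle inequality lets us assume that $\nu$ and $\nu'$ differ only in the $k$-th margin.

Let $(Y_1,\dots,Y_K)$ be optimal for $\nu$, and let $\lambda$ be the law of $T=\sum_{l\ne k}(Y_l-\mathbb EY_l)$. Then $\mathbb ET=0$, and Proposition 2.1(ii) gives $\|T\|\le L:=2\sqrt s+2$. For a law $\alpha$ on $B$, define
$$H(\alpha)=\operatorname{Var}(\alpha)+\mathbb E\|T\|^2+2\min_{\pi\in\Gamma(\alpha,\lambda)}\int\langle y,z\rangle\,\pi(dy,dz).$$

Any $\pi\in\Gamma(\alpha,\lambda)$ extends to a coupling of $\alpha$ with the other $K-1$ margins: draw $(Y_l)_{l\ne k}$ from its conditional law given $T$. Thus $V(\nu')\le H(\nu'_k)$. Using the joint law of $(Y_k,T)$ as $\pi$ gives $H(\nu_k)\le V(\nu)$. Therefore
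$$V(\nu')-V(\nu)\le H(\nu'_k)-H(\nu_k).$$

We bound the two non-constant terms of $H$. First, $\operatorname{Var}(\alpha)=\min_{x\in B}\int\|y-x\|^2\alpha(dy)$, and each integrand is convex and 4-Lipschitz on $B$. So this term is 4-Lipschitz with respect to $\zeta$.

Second, Kantorovich duality gives
$$\min_{\pi\in\Gamma(\alpha,\lambda)}\int\langle y,z\rangle\,d\pi=\sup_\psi\Big\{\int\psi\,d\lambda+\int\psi^c\,d\alpha\Big\},\qquad\psi^c(y)=\min_{z\in\operatorname{supp}\lambda}\{\langle y,z\rangle-\psi(z)\},$$
where $\psi$ ranges over continuous functions on $\operatorname{supp}\lambda$. Each $\psi^c$ is concave and $L$-Lipschitz on $\mathbb R^d$. So the minimum is $L$-Lipschitz with respect to $\zeta$.

Altogether,
$$V(\nu')-V(\nu)\le(4+2L)\,\zeta(\nu_k,\nu'_k)\le12\sqrt s\,\zeta(\nu_k,\nu'_k).$$
Exchanging the roles of $\nu$ and $\nu'$ completes the proof. ∎

**Proof of Theorem 3.1.** By (2),
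$$\mathrm{MW}_2^2(\hat\mu)-\mathrm{MW}_2^2(\mu)=2\langle\theta,\hat\theta-\theta\rangle+\|\hat\theta-\theta\|^2+K^{-2}\big(V(\hat\mu)-V(\mu)\big).$$
Let $\theta_k$ be the mean of $\mu_k$. Independence and Jensen's inequality give
$$\mathbb E\|\hat\theta-\theta\|^2=\frac1{nK}\sum_k\operatorname{Var}(\mu_k)\le\frac1{nK}\sum_k(1-\|\theta_k\|^2)\le\frac{1-\|\theta\|^2}{n}.$$
Lemmas C.1 and A.1 give
$$\mathbb E|V(\hat\mu)-V(\mu)|\le\min\{s,\ C_dKr_d(m)\},\qquad C_d=12\sqrt d\,C'_d.$$
This proves (4). Finally,
$$\mathbb E|2\langle\theta,\hat\theta-\theta\rangle|\le2\|\theta\|\sqrt{(1-\|\theta\|^2)/n}\le n^{-1/2},$$
which yields (3). ∎

**Proof of Corollary 3.1.** The remainder in (4) is $o(n^{-1/2})$ in $L^1$. The variable $n\langle\theta,\hat\theta-\theta\rangle$ is a sum of $n$ independent centered terms, each bounded by 2, with total variance $nv^2$. The Lindeberg theorem applies. ∎

**Proof of Proposition 3.1.** Write $a_{kl}=a_{\max}\langle b_k,b_l\rangle$ with $b_k\in\mathbb R^q$ and $\|b_k\|\le1$. The maps $L_ky=b_k\otimes y$ are linear contractions from $\mathbb R^d$ to $\mathbb R^{qd}$, and
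$$\mathrm{QMW}(\mu;A)=\sum_{k,l}a_{kl}\langle\theta_k,\theta_l\rangle+a_{\max}V\big((L_{k\#}\mu_k)_k\big).$$
Composition with $L_k$ preserves convexity and the 1-Lipschitz property, so $\zeta(L_{k\#}\hat\mu_k,L_{k\#}\mu_k)\le\zeta(\hat\mu_k,\mu_k)$. Lemma C.1 in dimension $qd$ and Lemma A.1 in dimension $d$ give the last term of the claim.

Let $\eta_k$ be the error of the $k$-th sample mean. These errors are independent and centered, with $\mathbb E\|\eta_k\|^2\le1/m$. The error in the mean term is
$$2\sum_k\Big\langle\sum_la_{kl}\theta_l,\ \eta_k\Big\rangle+\sum_{k,l}a_{kl}\langle\eta_k,\eta_l\rangle.$$
The first part has second moment at most $4\|A\|_{\rm op}^2K/m=4\|A\|_{\rm op}^2K^2/n$. The second is nonnegative, with mean at most $\operatorname{tr}(A)/m$. ∎

### C.2 Lower bound

In each construction, all margins that are not specified equal $\delta_0$.

**Proof of Theorem 3.2.** It suffices to prove the two terms separately.

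*Step 1: the parametric term.* We repeat the two-point argument of GGQ. Let $K'=2\lfloor K/2\rfloor\ge2K/3$ margins be the law of $\xi e_1$. Here $\xi$ is Bernoulli with parameter $1/2$ under $\mu^0$ and $1/2+\varepsilon$ under $\mu^1$, with $\varepsilon=1/(4\sqrt n)$.

Pairing $\xi$ with $1-\xi$ gives $\mathrm{MW}_2^2(\mu^0)\le(K'/K)^2/4$. By (2), $\mathrm{MW}_2^2(\mu^1)\ge(K'/K)^2(1/4+\varepsilon)$. Moreover $\mathrm{KL}(P_1\|P_0)\le4n\varepsilon^2=1/4$, so Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le1/2$. Lemma A.2 yields $\mathcal R^\star\ge1/(36\sqrt n)$.

This proves the theorem for $d=1$. From now on $d\ge2$.

*Step 2: the margins.* Set
$$D=\lfloor d/2\rfloor,\qquad t=\max\{1,\min(D,\lfloor K/3\rfloor)\},\qquad p=\lceil D/t\rceil,\qquad a=D/p.$$
Then $D\ge d/3$ and $s/10\le t/2\le a\le t$. Let $\mathbb T\subset\mathbb R^{2D}\subseteq\mathbb R^d$ be the product of $D$ circles of radius $p^{-1/2}$ centered at the origin, with uniform law $\tau$. Every point of $\mathbb T$ has squared norm $a$.

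Split the circles into at most $t$ groups of at most $p$ circles. For each group, take one margin that is uniform on the product of its circles and zero in the other coordinates. These *block margins* are supported in $B$. Under every coupling, their sum $U$ lies in $\mathbb T$.

For $K\ge3$, add $2t$ margins, namely the laws of $-U_j/(4t)$ for $j\le2t$. They are supported in $B$, and at most $3t\le K$ margins are used in total. The two hypotheses are as follows.

- Under $\mu^0$, every $U_j$ has law $\tau$.
- Under $\mu^1$, $U_1,\dots,U_t$ have law $\tau$, while $U_{t+1},\dots,U_{2t}$ have law $N^{-1}\sum_{i\le N}\delta_{x_i}$. Here $N=n^2$, and $X=\{x_1,\dots,x_N\}$ consists of independent draws from $\tau$.

For $K=2$, there is one block margin, so $U\sim\tau$. Add the single margin $-U_1/2$, where $U_1$ has law $\tau$ under $\mu^0$ and the above discrete law under $\mu^1$.

*Step 3: separation.* Under $\mu^0$, take $U\sim\tau$ and all $U_j=U$. Then $S=U/2$, so $K^2\mathrm{MW}_2^2(\mu^0)\le a/4$.

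Now take any coupling of $\mu^1$, with $K\ge3$. Since $\langle U,U_j\rangle=a-\frac12\|U-U_j\|^2$,
$$\langle S,U\rangle=\frac a2+\Delta,\qquad\Delta=\frac1{8t}\sum_{j=1}^{2t}\|U-U_j\|^2.$$
By Cauchy–Schwarz, $\|S\|^2\ge(a/2+\Delta)^2/a\ge a/4+\Delta$. For $j\le t$,
$$\|U-U_j\|^2+\|U-U_{t+j}\|^2\ge\tfrac12\|U_j-U_{t+j}\|^2\ge\tfrac12\operatorname{dist}(U_j,X)^2.$$
Consequently
$$K^2\mathrm{MW}_2^2(\mu^1)\ge\frac a4+\frac1{16}\int\operatorname{dist}(u,X)^2\,\tau(du).\tag{5}$$
For $K=2$, the same computation applies with $\Delta=\frac14\|U-U_1\|^2\ge\frac14\operatorname{dist}(U,X)^2$, and (5) holds again.

To bound the integral, fix $x\in\mathbb T$ and draw $u\sim\tau$. The angles between $u$ and $x$ on the $D$ circles are $\pi w_1,\dots,\pi w_D$, with $w$ uniform on $[-1,1]^D$. Thus
$$\|u-x\|^2=\frac4p\sum_i\sin^2(\pi w_i/2)\ge\frac{4a}{D}\|w\|^2.$$
A ball of radius $h\sqrt D$ in $\mathbb R^D$ has volume at most $(h\sqrt{2\pi e})^D$. Hence
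$$\tau\{u:\|u-x\|^2\le4ah^2\}\le(3h)^D.$$
Take $h=\frac13(2N)^{-1/D}$ and use a union bound over $X$. For every realization of $X$,
$$\int\operatorname{dist}(u,X)^2\,\tau(du)\ge2ah^2=\frac{2a}9(2n^2)^{-2/D}\ge\frac a{18}\,n^{-12/d}.$$
By (5), the two values of $\mathrm{MW}_2^2$ are separated by at least
$$g=\frac{s\,n^{-12/d}}{2880\,K^2}.$$

*Step 4: indistinguishability.* Under $\mu^1$, the observations from the discrete margins are generated by at most $n$ independent uniform indices in $\{1,\dots,N\}$. These indices are distinct with probability at least $1-n^2/(2N)=1/2$. Conditionally on that event, and averaging over $X$, the data have exactly the law $P_0$. So $\mathrm{TV}(P_0,P_1)\le1/2$, and Lemma A.2 with $\delta=0$ gives $\mathcal R^\star\ge g/4$. ∎

**Proof of Theorem 3.3.** The assumptions imply $n\to\infty$ and $n^{-1/2}=o(s/K^2)$.

*Upper bounds.* The bound on $\mathcal R^{\rm plug}$ follows from (3). The proof of Theorem 3.1 shows that $\mathbb E\big|\|\hat\theta\|^2-\|\theta\|^2\big|\le n^{-1/2}+n^{-1}$. Since $|V(\mu)-s/2|\le s/2$, the estimator $\|\hat\theta\|^2+s/(2K^2)$ has risk at most $n^{-1/2}+n^{-1}+s/(2K^2)$.

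*The margins.* For large $s$, set
$$\ell=\lceil\sqrt s\rceil,\qquad t=s-\ell,\qquad p=\lfloor d/t\rfloor,\qquad D=tp\ge d/2.$$
Let $\tau$ be uniform on the cube $\{\pm p^{-1/2}\}^D$, whose points have squared norm $t$. Split the coordinates into $t$ blocks of size $p$, and take as block margins the projections of $\tau$ onto the blocks. These are supported on unit vectors. Under every coupling, their sum $U$ has norm $\sqrt t$.

Add $\ell$ margins, the laws of $-U_j/\ell$ for $j\le\ell$. They are supported in $B$ because $\sqrt t\le\ell$, and $t+\ell=s\le K$ margins are used in total.

- Under $\mu^0$, each $U_j$ has law $\tau$. Taking all $U_j=U\sim\tau$ shows that $\mathrm{MW}_2^2(\mu^0)=0$.
- Under $\mu^1$, $U_j$ is uniform on a list $X_j$ of $N=n^3$ draws from $\tau$, with all draws independent.

*Separation.* Let $\varepsilon=\sqrt{18\log n/D}$, which tends to zero. For independent $x,x'\sim\tau$, Hoeffding's inequality gives
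$$\mathbb P(\langle x,x'\rangle>\varepsilon t)\le e^{-\varepsilon^2D/2}=n^{-9}.$$
There are at most $\ell^2N^2\le n^8$ pairs of points from different lists. So with probability at least $1-1/n$, all such pairs have inner product at most $\varepsilon t$. On that event, every choice of $U_j\in X_j$ satisfies
$$\Big\|\frac1\ell\sum_jU_j\Big\|^2\le t\Big(\frac1\ell+\varepsilon\Big).$$
By the triangle inequality, every coupling then satisfies
$$\|S\|^2\ge t\big(1-\sqrt{1/\ell+\varepsilon}\big)^2=(1-o(1))\,s\quad\text{almost surely}.\tag{6}$$

*Conclusion.* As in Step 4 above, $\mathrm{TV}(P_0,P_1)\le n^2/(2N)\le1/n$. Lemma A.2 with $b=0$ and $\delta=1/n$ gives $\mathcal R^\star\ge(\frac12-o(1))s/K^2$.

For the plug-in estimator, sample from $\mu^0$. The empirical block margins still have a sum of norm $\sqrt t$. The other $\ell$ empirical margins are built from independent lists of $m\le N$ draws from $\tau$. Hence, with probability at least $1-1/n$, (6) holds for every coupling of $\hat\mu$. The true value is zero, so $\mathcal R^{\rm plug}\ge(1-o(1))s/K^2$. ∎
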